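# A short proof of a lower bound on the robustness of networks with smooth fully-connected layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A small change to the input of a neural network can change its prediction. Peck, Roels, Goossens and Saeys bounded the size of such a change from below, using the Jacobian at the input and a constant $M$ computed from the weights. Their bound concerns fully-connected layers whose activations have bounded first and second derivatives. We prove it, with the same constant, by replacing the activations with tangent lines one layer at a time. The network is differentiated only once, at a single point. The argument also closes a gap: the bound is false if $M$ is merely some bound on the second partial derivatives, and we give the optimal correction for that case. Finally, we prove the same authors' combined bound for a convolutional layer followed by pooling, although their bound for a convolutional layer alone is false.

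## 1 Introduction

The predictions of a neural network can often be altered by very small changes to its input, known as *adversarial perturbations* (Szegedy et al. [2014]). An attack shows that some perturbation of a given size succeeds. To know that every smaller perturbation fails, one needs a lower bound.

Peck et al. [2017] obtain such a bound by passing backwards through the network. Their Theorem 4.1, which we regard as the main theorem, treats a stack of smooth fully-connected layers with $n$ outputs and Jacobian $J(x)$. It says that a perturbation $r$ which moves the output by at least $\kappa$ satisfies

$$\|r\|\ \ge\ \frac{\sqrt{\|J(x)\|^2+2M\sqrt n\,\kappa}-\|J(x)\|}{M\sqrt n}. \tag{1}$$

Their Theorem A.5 and Algorithm A.1 supply the constant $M$, through an induction over first, pure second and mixed second partial derivatives.

We prove (1), for the same networks and the same computed constant, with one telescoping sum. Each term is the error of a tangent line to a function of one variable. The sum of our bounds on these terms gives exactly the constant that their algorithm returns, and their Theorem A.5 becomes a consequence.

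One point in the original statement must be corrected. It allows $M$ to be *any* bound on the second partial derivatives, and in that generality (1) is false (Example B.1). For inputs in $\mathbb R^d$ such a bound must be multiplied by $d$. We prove this version too, and show that no smaller factor works. The constant from the algorithm needs no correction.

We also recover the bound of Peck et al. for whole convolutional networks, provided each convolution is followed by pooling and the fully-connected layers are smooth in the above sense.

## 2 Related work

The proofs of bounds like (1) that we know for deep networks have two stages. They first control the variation of the network's derivative over a region, and then apply Taylor's theorem to the network. Weng et al. [2018] give a short account of the second stage, assuming a bound on the operator norm of the Hessian. For the first stage, Singla and Feizi [2020] derive a formula for the Hessian as a sum over layers and estimate its terms.

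The closest and simplest earlier argument we know is that of Entesari et al. [2024], which already avoids Hessians. They prove a composition rule for Lipschitz constants of Jacobians, bound this constant for one layer, iterate the rule, and convert the result into a quadratic estimate. Taken in the maximum norm, their recursion also gives the constant used here. Our proof needs neither the composition rule, nor the estimate for the Jacobian of a layer, nor the final conversion. It never compares the Jacobians at two points.

Exchanging the components of a computation one at a time is an old device. It is the replacement method of Lindeberg [1922] and the "Lady Windermere's fan" of numerical analysis (Hairer et al. [1993]). Neyshabur et al. [2018] accumulate errors over layers in a similar way for perturbations of the weights. Products of layerwise Lipschitz constants go back to Szegedy et al. [2014], and our treatment of the output layer is the standard one (see Tsuzuku et al. [2018, Proposition 2]).

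Valid Euclidean bounds for single convolutional and pooling layers account for the overlap between windows (Cisse et al. [2017], Tsuzuku et al. [2018]). We avoid counting overlaps by treating the two layers together.

## 3 Theoretical framework

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|\cdot\|_F$ for the Euclidean norm of the entries of a tensor. The robustness of a classifier $f$ at $x$ is

$$\Delta_{\rm adv}(x;f)=\inf\{\|r\| : f(x+r)\ne f(x)\}.$$

A *smooth stack* is a map $h_L:\mathbb R^d\to\mathbb R^n$ given by

$$h_0(x)=x,\qquad h_i(x)=g_i\big(V_ih_{i-1}(x)+b_i\big)\quad(1\le i\le L).$$

Each $g_i:\mathbb R\to\mathbb R$ acts coordinatewise and is twice differentiable, with $|g_i'|\le A_i$ and $|g_i''|\le B_i$. Let $s_i$ be the largest $\ell_1$ norm of a row of $V_i$, so that $\|V_iu\|_\infty\le s_i\|u\|_\infty$. Put

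$$N_i=\prod_{j\le i}A_js_j,\qquad M_L=\sum_{i=1}^L B_i\,(s_iN_{i-1})^2\prod_{j=i+1}^{L}A_js_j, \tag{2}$$

where empty products equal $1$. The number $M_L$ is the output of Algorithm A.1 of Peck et al., since (2) writes out their recursion $M_0=0$, $M_i=B_i(s_iN_{i-1})^2+A_is_iM_{i-1}$.

## 4 Lower bounds on classifier robustness

We go from the output towards the input. The proofs are in Appendix A, and examples explaining the hypotheses are in Appendix B.

### 4.1 Softmax output layers

On input $y$, a softmax layer selects a class $c$ with the largest score $w_c\cdot y+\beta_c$. We assume that there are at least two classes and that the vectors $w_c$ are distinct.

**Lemma 4.1.** *If the layer selects $c$ at $y$ and another class at $y+u$, then*

$$\|u\|\ge\kappa(y):=\min_{c'\ne c}\frac{(w_c-w_{c'})\cdot y+\beta_c-\beta_{c'}}{\|w_c-w_{c'}\|}.$$

*No larger number has this property.*

### 4.2 Fully-connected layers

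**Theorem 4.2 (main theorem).** *Let $h:\mathbb R^d\to\mathbb R^n$ be twice differentiable with Jacobian $J$, and let $M>0$ and $\kappa\ge0$. Assume one of the following:*

1. *$h$ is a smooth stack and $M\ge M_L$;*
2. *the Hessian of each component of $h$ has operator norm at most $M$ everywhere.*

*Then (1) holds for all $x,r$ with $\|h(x+r)-h(x)\|\ge\kappa$. If all second partial derivatives of $h$ are bounded in absolute value by $\mu>0$, then Item 2 holds with $M=d\mu$.*

Item 1 is the bound that Peck et al. compute. Item 2 is the corrected form of their statement for general maps.

### 4.3 Convolutional layers

A convolutional layer is a map $Z(X)=\mathrm{ReLU}(W\star X+b)$. Each entry of channel $i$ of $W\star X$ is the inner product of the filter $W_i$ with a patch of $X$. Any stride and zero padding are allowed, and we assume $W\neq0$. We use only an entrywise estimate.

**Lemma 4.3.** *Every entry in channel $i$ of $Z(X+R)-Z(X)$ has absolute value at most $\|W_i\|_F\|R\|_F$.*

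### 4.4 Pooling layers

A pooling layer has $t\times t$ outputs per channel. Each is the maximum, the average or the $L_p$ norm ($p\ge1$) of a $q\times q$ window in that channel. Windows may overlap. Set $\gamma=1$ in the first two cases and $\gamma=q^{2/p}$ in the third. A *block* is a convolutional layer followed by a pooling layer.

**Theorem 4.4.** *Suppose that an input perturbation $R$ moves the output of a pooling layer, or of a block, by at least $\kappa$ in the norm $\|\cdot\|_F$. Then, respectively,*

$$\|R\|_F\ge\frac{\kappa}{t\gamma}\qquad\text{or}\qquad\|R\|_F\ge\frac{\kappa}{t\gamma\|W\|_F}.$$

Together these statements give the same number as chaining the layerwise formulas of Peck et al.

**Corollary 4.5.** *Let $f$ consist of $K\ge0$ blocks with parameters $t_k,\gamma_k,W^{(k)}$, then a smooth stack $h_L$, then a softmax layer. Let $x$ be the vector entering the stack on input $X$. Let $\rho$ be the right-hand side of (1), with $\kappa=\kappa(h_L(x))$ and any positive $M\ge M_L$. Then*

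$$\Delta_{\rm adv}(X;f)\ge\frac{\rho}{\prod_{k=1}^K t_k\gamma_k\|W^{(k)}\|_F}.$$

## 5 Conclusion

The constant of Peck et al. measures the cost of replacing every activation by a tangent line, and this observation proves their bound for smooth stacks. Their bound for convolutional networks survives when each convolution is followed by pooling, because the factor $t$ allowed for pooling also covers the overlap between patches. The results do not extend as stated to fully-connected ReLU layers or to convolutions without pooling.

## A Proofs of lower bounds

### A.1 Softmax output layers

*Proof of Lemma 4.1.* Let $c'$ be the new class and put $a=w_c-w_{c'}$. Then $a\cdot(y+u)+\beta_c-\beta_{c'}\le0$, so

$$a\cdot y+\beta_c-\beta_{c'}\le-a\cdot u\le\|a\|\|u\|.$$

Conversely, let $c'$ attain the minimum. A step from $y$ in direction $-a$, of any length greater than $\kappa(y)$, makes the score of $c'$ exceed that of $c$. □

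### A.2 Fully-connected layers

**Lemma A.1.** *For a smooth stack and all $x,r$,*

$$\|h_L(x+r)-h_L(x)-J(x)r\|_\infty\le\tfrac12M_L\|r\|_\infty^2 .$$

*Proof.* At each neuron, draw the tangent line to the activation at the argument it receives on input $x$. Consider the network that keeps the true activations in layers $1,\dots,i$ and uses these tangent lines in all later layers. Let $y_i$ be its output on input $x+r$. Then $y_L=h_L(x+r)$. The network for $i=0$ is affine, and the chain rule gives $y_0=h_L(x)+J(x)r$.

In either version, layer $j$ is $A_js_j$-Lipschitz in the maximum norm. The computations of $y_i$ and $y_{i-1}$ feed the same arguments to the activations of layer $i$, and these arguments lie within $s_iN_{i-1}\|r\|_\infty$ of the points of tangency. At distance $\delta$ from such a point, $g_i$ and its tangent differ by at most $B_i\delta^2/2$. The later layers are the same in both computations, so

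$$\|y_i-y_{i-1}\|_\infty\le\tfrac12B_i\big(s_iN_{i-1}\|r\|_\infty\big)^2\prod_{j=i+1}^LA_js_j .$$

Sum over $i$ and compare with (2). □

*Proof of Theorem 4.2.* Each coordinate of $h(x+r)-h(x)-J(x)r$ has absolute value at most $M\|r\|^2/2$. Under Item 1 this follows from Lemma A.1 and $\|r\|_\infty\le\|r\|$. Under Item 2 it is Taylor's theorem on the segment from $x$ to $x+r$. Hence

$$\kappa\le\|J(x)\|\,\|r\|+\tfrac12M\sqrt n\,\|r\|^2 .$$

As in Peck et al., solving for $\|r\|\ge0$ gives (1). For the last assertion, a $d\times d$ matrix with entries bounded by $\mu$ has Frobenius norm, and thus operator norm, at most $d\mu$. □

This completes the proof of the main theorem. We did not need the derivative bounds of Peck et al. [2017, Theorem A.5], but they follow with the same constants.

**Corollary A.2.** *A smooth stack is twice differentiable. Its first and second partial derivatives are bounded in absolute value by $N_L$ and $M_L$, respectively.*

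*Proof.* The stack is a composition of twice differentiable maps and is $N_L$-Lipschitz in the maximum norm, so only the second derivatives remain. Let $H$ be the Hessian of a component at $x$, and put $Q(r)=r^THr$. Apply Lemma A.1 to $\varepsilon r$, divide by $\varepsilon^2$ and let $\varepsilon\to0$ to get $|Q(r)|\le M_L\|r\|_\infty^2$. Now use $H_{jj}=Q(e_j)$ and, for $j\ne k$, $4H_{jk}=Q(e_j+e_k)-Q(e_j-e_k)$. □

### A.3 Convolutional layers

*Proof of Lemma 4.3.* Before the ReLU, the entry changes by the inner product of $W_i$ with a patch of $R$. This patch has norm at most $\|R\|_F$. Apply Cauchy–Schwarz and the fact that ReLU is $1$-Lipschitz. □

### A.4 Pooling layers

*Proof of Theorem 4.4.* If every entry of a window moves by at most $\varepsilon$, its maximum and average move by at most $\varepsilon$, and its $L_p$ norm by at most $q^{2/p}\varepsilon$. So if the entries of channel $i$ entering the pooling layer move by at most $\varepsilon_i$, then

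$$\kappa^2\le t^2\gamma^2\sum_i\varepsilon_i^2 .$$

For a pooling layer alone, take $\varepsilon_i=\|R_i\|_F$, where $R_i$ is channel $i$ of $R$. The sum is then $\|R\|_F^2$. For a block, Lemma 4.3 allows $\varepsilon_i=\|W_i\|_F\|R\|_F$, and the sum is $\|W\|_F^2\|R\|_F^2$. □

*Proof of Corollary 4.5.* A perturbation that changes the class moves the output of the stack by at least $\kappa$, by Lemma 4.1. It therefore moves the input of the stack by at least $\rho$, by Theorem 4.2. Apply Theorem 4.4 to the blocks, from last to first. □

## B Auxiliary results

Each example has two classes. The first has a constant score, and the score of the second is a linear function of the layer's output with a unit weight vector.

**Example B.1 (a bound on the partial derivatives is not enough).** Let $h(x)=1-\cos(x_1+\dots+x_d)$, a smooth stack with one neuron. All its second partial derivatives are bounded by $1$. Take the scores $\kappa\in(0,2)$ and $h(x)$. At $x=0$ we have $J=0$ and $n=1$, so the right-hand side of (1) is $\sqrt{2\kappa/M}$. The nearest points of the decision boundary lie on the hyperplanes $\sum_jx_j=\pm\arccos(1-\kappa)$, so

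$$\Delta_{\rm adv}(0;f)=\frac{\arccos(1-\kappa)}{\sqrt d}.$$

For $d=2$ and $M=\kappa=1$, this equals $\pi/(2\sqrt2)<\sqrt2$, and (1) fails. Since $\arccos(1-\kappa)\sim\sqrt{2\kappa}$ as $\kappa\to0$, every $M<d$ fails for small $\kappa$. Thus the factor $d$ in Theorem 4.2 is optimal. The algorithm returns $M_1=d^2$ here, with $B_1=1$.

**Example B.2 (a convolution without pooling).** Peck et al. [2017, Section A.3] assert $\|R\|_F\ge\kappa/\|W\|_F$ for a single convolutional layer. Take one $2\times2$ filter of ones, with stride $1$, no padding and no bias, and the $3\times3$ input $X=0$. Let the scores be $7$ and half the sum of the four outputs, so that $\kappa=7$. The all-ones perturbation raises the second score to $8$ and changes the class. Yet $\|R\|_F=3<7/2=\kappa/\|W\|_F$.

This layer has Euclidean Lipschitz constant at least $8/3$. A following $2\times2$ MAX-pooling layer has constant $1$, while Theorem 4.4 gives the constant $2$ for the block. So that theorem cannot be obtained by multiplying the Euclidean Lipschitz constants of the two layers, even the exact ones.

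**Example B.3 (a fully-connected ReLU layer).** Take $h(x)=\mathrm{ReLU}(x)$ and the scores $1$ and $h(x)$. At $x=-1$ we have $J=0$, $\kappa=1$ and $\Delta_{\rm adv}=2$. Treating the second derivative of ReLU as zero would admit every $M>0$, but the resulting bound $\sqrt{2/M}$ is false for $M<1/2$. Assigning a derivative at the origin therefore cannot replace the smoothness hypothesis.
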